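# Optimal Transfer Learning with Random Coefficient Ridge Regression: Overlapping Samples and Any Number of Traits

Claude

*Autonomous unpublished manuscript*

## Abstract

Zhang and Li (2023) derived the limiting risk of an optimally weighted sum of ridge estimators from a fixed number of independent studies with correlated random coefficients. In biobanks, the source traits are numerous and are recorded on overlapping sets of individuals. This paper determines the smallest estimation and prediction risks attainable in that setting, for any pattern of overlap and correlated errors. The risks are given by one matrix fixed-point equation. Under four moments and a bounded covariance matrix for the $p$ predictors, the relative error is $O(p^{-1/2})$, and $O(p^{-1})$ when third moments vanish. The constants depend on a bound on heritability, but not on the sample sizes or the number of traits, which may exceed $p$ by any amount. We also extend the formulas for the optimal weights to this setting. For independent studies and uncorrelated predictors, we find the optimal tuning parameters, which had been left open, and the exact worst-case loss of the weighted estimator. With overlap this loss is unbounded. The main tool is a Marchenko–Pastur law for block matrices whose error is free of the block sizes.

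## 1 Introduction

Biobanks link the genotypes of a large cohort to thousands of phenotypes. Many of these traits are genetically correlated, so the polygenic risk score of a target trait can be improved by transfer learning. The resulting data sets are rarely independent. Each participant contributes several traits, which share one genotype vector and have correlated environmental errors.

We consider $n$ individuals with genotype scores $x_i\in\mathbb R^p$ and $K$ traits,
$$y_{ik}=x_i^T\beta_k+\epsilon_{ik},\qquad k=1,\dots,K. \tag{1}$$
Trait $K$ is the target and the others are sources. For individual $i$, only the traits in a fixed nonempty set $O_i$ are recorded, and $P_i$ denotes the matrix that selects these coordinates of $y_i=(y_{ik})_k$. Let $n_k\ge1$ count the individuals with trait $k$, and $n_{kl}$ those with both $k$ and $l$.

**Assumption 1 (Correlated Coefficients and Errors).** The vectors $\beta=(\beta_1^T,\dots,\beta_K^T)^T$, $\epsilon_1,\dots,\epsilon_n$, $x_1,\dots,x_n$ are independent and centered, with
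$$\operatorname{Cov}(\sqrt p\,\beta)=S\otimes I_p,\qquad \operatorname{Cov}(\epsilon_i)=\Xi\succ0 .$$
Here $\Xi_{kk}=\sigma_k^2$ and $S_{kl}=\rho_{kl}\alpha_k\alpha_l\sigma_k\sigma_l$, with $\rho_{kk}=1$ and $\alpha_k>0$.

**Assumption 2 (Bounded Heritability).** For every $i$, $P_iSP_i^T\preceq a\,\Xi_i$, where $\Xi_i=P_i\Xi P_i^T$.

Assumption 2 always holds for some $a$. It says that no linear combination of the traits recorded on one person has heritability above $h^2=a/(1+a)$. Following Zhang and Li (2023), we treat $S$ and $\Xi$ as known. Their model is the *disjoint* case, in which each $O_i$ has one element and one can take $a=\max_k\alpha_k^2$.

Dobriban and Wager (2018) found the limiting risk of ridge regression with random coefficients. Dobriban and Sheng (2020) studied weighted sums of ridge estimators of a common coefficient vector. Zhang and Li (2023) allowed correlated coefficients and obtained the limiting optimal weights and risks of their Trans-Ridge estimator. They assume fixed $K$, disjoint samples, $8+\epsilon$ moments and a well-conditioned covariance matrix, and they leave the optimal penalties open. Lecoiu et al. (2026) optimize the spectral shrinkage applied by independent clients before aggregation. Ilbert et al. (2024) and Kovačević et al. (2026) analyze joint ridge estimators for a fixed number of independent samples with different covariance matrices. The latter paper is the closest to ours, since it also identifies the Bayes-optimal tuning.

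Sample overlap has been treated for marginal association statistics by Turley et al. (2018), and for ridge estimators of a single response by Patil et al. (2023). For joint estimation it leads to block random matrices. Their limiting equations are known for fixed block size (Helton et al., 2007; Alt et al., 2019). The inequalities of Bandeira et al. (2023) allow growing blocks, but their small parameter is here of order $m/p$, where $m$ is the number of traits per person.

We go beyond the theorem of Zhang and Li in three ways. Theorem 1 gives the optimal risk over all estimators, for every $n$, $p$, $K$ and every overlap pattern. Theorem 2 extends their formulas for the weights to overlapping samples and unbounded $K$, with a rate and under four moments. Section 4 solves the tuning problem for disjoint samples with $\Sigma=I_p$ and measures how far Trans-Ridge is from the optimum. These results rest on Lemma 1. We know of no earlier bound of this kind that is multiplicative and free of both the number and the sizes of the blocks.

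## 2 Estimation via transfer learning

### 2.1 The optimal estimator

Let $\Sigma=\operatorname{Cov}(x_i)$ and $X=(x_1,\dots,x_n)$.

**Definition 1 (Expected Risk).** For $\omega(t)=1$ or $\omega(t)=t$, the risk of an estimator $\hat b$ of $\beta_K$ is
$$r(\hat b\mid X)=E\{(\hat b-\beta_K)^T\omega(\Sigma)(\hat b-\beta_K)\mid X\},\qquad r(\hat b)=E\,r(\hat b\mid X).$$

The first choice of $\omega$ gives the estimation risk. The second gives the prediction risk minus $\sigma_K^2$. Both average over the coefficients as well as the errors. Define
$$\Omega=\Big(S^{-1}\otimes I_p+\frac1p\sum_iP_i^T\Xi_i^{-1}P_i\otimes x_ix_i^T\Big)^{-1},\qquad \hat\beta^{\rm J}=\frac1p\,\Omega\sum_i(P_i^T\Xi_i^{-1}P_iy_i)\otimes x_i .$$
Singular $S$ is allowed throughout, by reading $(S^{-1}+M)^{-1}$ as $S^{1/2}(I+S^{1/2}MS^{1/2})^{-1}S^{1/2}$. The joint ridge estimator $\hat\beta^{\rm J}$ does not use $\Sigma$. It is the multi-trait best linear predictor of Henderson and Quaas (1976), and the following property is classical.

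**Proposition 1 (Finite Sample Optimality).** Given $X$, the covariance matrix of $\sqrt p(\hat\beta^{\rm J}-\beta)$ is $\Omega$. For any other estimator that is linear in the responses, this matrix is $\succeq\Omega$. If the coefficients and errors are Gaussian, $\hat\beta^{\rm J}$ is the posterior mean.

Thus $r(\hat\beta^{\rm J}_K)$ is the minimax risk over the laws of $(\beta,\epsilon)$ allowed by Assumption 1. Our task is to evaluate it.

### 2.2 RMT background and a law for block matrices

**Assumption 3 (RMT Assumption).** We have $x_i=\Sigma^{1/2}z_i$, where $\Sigma\succeq0$ is scaled so that $\operatorname{tr}\Sigma=p$. The entries $z_{ij}$ are independent, with mean zero, variance one and $Ez_{ij}^4\le\mu$, where $\mu\ge3$.

Let $H$ be the empirical spectral distribution of $\Sigma$ and let $\delta=\|\Sigma\|/p$. Put
$$\varepsilon=\delta\quad\text{if } Ez_{ij}^3=0\text{ for all }i,j,\qquad \varepsilon=\sqrt\delta\quad\text{otherwise.}$$

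Our main tool concerns a real matrix $B$ made of independent centered blocks $B_{ij}$ of arbitrary sizes. For families of positive semidefinite matrices $G=(G_j)$ and $D=(D_i)$, define
$$\Psi(G)_i=\Big(I+\sum_jEB_{ij}G_jB_{ij}^T\Big)^{-1},\qquad \Phi(D)_j=\Big(I+\sum_iEB_{ij}^TD_iB_{ij}\Big)^{-1}.$$
The equation $G=\Phi(\Psi(G))$ is the usual matrix form of the Marchenko–Pastur equation.

**Lemma 1 (Block Marchenko–Pastur Law).** Suppose that, for all $i,j$ and all vectors $u,v$,
$$E\{\|B_{ij}\|^2(u^TB_{ij}v)^2\}\le\tau E(u^TB_{ij}v)^2,\qquad \sum_jEB_{ij}B_{ij}^T\preceq aI. \tag{2}$$
Then $G=\Phi(\Psi(G))$ has a unique positive semidefinite solution. The diagonal blocks of $R=(I+B^TB)^{-1}$ satisfy
$$(1+\eta)^{-1}G_j\preceq\big\{E(R_{jj})^{-1}\big\}^{-1}\preceq ER_{jj}\preceq(1+\eta)G_j,\qquad \eta=(1+a)(3\tau+2\tau^2).$$

The first condition in (2) holds, for example, if $\|B_{ij}\|^2\le\tau$.

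The standard route to such a law shows first that partial traces of $R$ concentrate. Deleting one individual changes $R$ by a matrix of rank $m$, and the resulting bound is useless once $m\ge p$. We avoid this step. We show that the arithmetic mean of $R_{jj}$ is nearly a subsolution of the equation, and that its harmonic mean is nearly a supersolution. The two means are ordered, so both are close to the solution. The argument uses the concavity of parallel sums (Anderson and Duffin, 1969). The pairing of the two means is borrowed from the Voigt–Reuss bounds for composite materials.

### 2.3 The optimal risk for all $n$, $p$ and $K$

Consider the following equations for $K\times K$ matrices $J$ and $\mathcal E$:
$$J=\frac1p\sum_{i=1}^nP_i^T\{P_i(\Xi+\mathcal E)P_i^T\}^{-1}P_i,\qquad \mathcal E=\int t\,G(t)\,dH(t),\qquad G(t)=(S^{-1}+tJ)^{-1}. \tag{3}$$
The matrix $\mathcal E$ represents the covariance of the genetic values that remain unexplained after fitting. It acts as extra noise, and $J$ adds up the information that each individual supplies at that noise level.

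**Theorem 1 (Optimal Estimation and Prediction Risks).** Under Assumptions 1–3, system (3) has a unique positive semidefinite solution. Put
$$\Gamma=(S^{-1}\otimes I_p+J\otimes\Sigma)^{-1},\qquad \mathcal R^*=\int\omega(t)\,G(t)_{KK}\,dH(t).$$
There is a constant $C$, depending only on $a$ and $\mu$, such that
$$(1+C\varepsilon)^{-1}\,\Gamma\preceq E\Omega\preceq(1+C\varepsilon)\,\Gamma. \tag{4}$$
For Gaussian $z_{ij}$, the term $C\varepsilon$ can be replaced by $9a(1+a)\delta(1+2a\delta)$. Moreover:

1. $(1+C\varepsilon)^{-1}\mathcal R^*\le r(\hat\beta_K^{\rm J})\le(1+C\varepsilon)\mathcal R^*$.
2. If the coefficients and errors are Gaussian, every estimator has risk at least $(1+C\varepsilon)^{-1}\mathcal R^*$.
3. $\operatorname{Var}\{r(\hat\beta^{\rm J}_K\mid X)\}\le C\delta\,S_{KK}\mathcal R^*$.

No relation among $n$, $p$ and $K$ is required, and $\Sigma$ may be singular. Since the error is relative, the theorem remains informative when many sources drive the risk to zero. The order $1/p$ cannot be improved. It already appears for $K=1$ and Gaussian designs, as the mean correction for linear spectral statistics (Bai and Silverstein, 2004).

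Lemma 1 also covers cohorts of mixed ancestry when the genome splits into independent linkage blocks.

**Corollary 1 (Linkage Blocks and Mixed Ancestry).** In place of Assumption 3, split the predictors into groups indexed by $j$. Let the subvectors $x_{ij}$ be independent and centered, with arbitrary covariance matrices $\Sigma_{ij}$, and suppose $\|x_{ij}\|^2\le b$ and $E\|x_i\|^2\le p$. Let the coefficients of different groups be uncorrelated, and let group $j$ have its own genetic covariance $S_j$ satisfying Assumption 2. Define $\Gamma_j$ by
$$\Gamma_j=\Big(S_j^{-1}\otimes I+\frac1p\sum_iP_i^T\{P_i(\Xi+\mathcal E_i)P_i^T\}^{-1}P_i\otimes\Sigma_{ij}\Big)^{-1},\qquad(\mathcal E_i)_{kl}=\frac1p\sum_j\operatorname{tr}(\Sigma_{ij}\Gamma_j^{kl}),$$
where $\Gamma_j^{kl}$ is the block for traits $k,l$. Then the best linear predictor of $\sqrt p\,\beta$ has expected error covariance on group $j$ between $\Gamma_j/(1+\eta)$ and $(1+\eta)\Gamma_j$. Here $\eta$ is as in Lemma 1 with $\tau=ab/p$.

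## 3 Optimal weights for overlapping samples

Let $(X_k,Y_k)$ collect the $n_k$ observations of trait $k$. The Trans-Ridge estimator is
$$\hat\beta(W)=\sum_kW_k\hat\beta_k,\qquad\hat\beta_k=(X_k^TX_k+n_k\lambda_kI_p)^{-1}X_k^TY_k,\qquad\lambda_k>0.$$
Its risk is $S_{KK}-2W^Tv+W^TAW$, where $A_{kl}=E\hat\beta_k^T\omega(\Sigma)\hat\beta_l$ and $v_k=E\hat\beta_k^T\omega(\Sigma)\beta_K$. The optimal weight is $W^*=A^{-1}v$.

Put $\gamma_{kl}=pn_{kl}/(n_kn_l)$ and $\gamma_k=\gamma_{kk}=p/n_k$. Let $\kappa_k>0$ be the unique solution of
$$\frac{\lambda_k}{\kappa_k}+\gamma_k\int q_k\,dH=1,\qquad q_k(t)=\frac t{t+\kappa_k}. \tag{5}$$
Thus $1/\kappa_k$ is the companion Stieltjes transform at $-\lambda_k$. Define
$$\mathcal B_{kl}=\int t(1-q_k)(1-q_l)\,dH,\qquad\mathcal Q_{kl}=\int q_kq_l\,dH,\qquad N_{kl}=\frac{\gamma_{kl}(\Xi_{kl}+\mathcal B_{kl}S_{kl})}{1-\gamma_{kl}\mathcal Q_{kl}},$$
$$\mathcal A_{kl}=\int\omega\,q_kq_l\Big(S_{kl}+\frac{N_{kl}}t\Big)dH,\qquad\mathcal V_k=S_{kK}\int\omega\,q_k\,dH,$$
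where $q_kq_l/t$ is zero at $t=0$.

**Theorem 2 (Optimal Weights and Risks under Overlap).** Suppose that Assumptions 1 and 3 hold. Let $C_0$ bound $\mu$, $\|\Sigma\|$, $\|S\|$, $\|\Xi\|$, $\|\Xi^{-1}\|$ and all $\gamma_k^{\pm1}$, $\lambda_k^{\pm1}$. There is a constant $C$, depending only on $C_0$, such that for every $K$, every overlap pattern and every $p\ge C$,
$$\|A-\mathcal A\|+\|v-\mathcal V\|+\|W^*-\mathcal W^*\|\le C\sqrt\varepsilon,\qquad\mathcal W^*=\mathcal A^{-1}\mathcal V.$$
The risks of both $\hat\beta(W^*)$ and $\hat\beta(\mathcal W^*)$ are within $C\sqrt\varepsilon$ of $S_{KK}-\mathcal V^T\mathcal A^{-1}\mathcal V$.

For fixed $K$ and disjoint samples, $N$ is diagonal, and we obtain the limits considered in Theorems 2 and 4 of Zhang and Li (2023). For unequal sample sizes, our off-diagonal entries should replace those based on part 3 of their Lemma 2. As printed, that expression equals $-1/\lambda$ for a common penalty $\lambda$, although for $\Sigma=I_p$ it is the limit of a positive trace.

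Overlap changes the weights at leading order. Suppose that everyone has all traits and $S=\alpha^2\Xi$. Then $\hat\beta_K^{\rm J}$ is the ridge estimator from the target trait alone, so the sources are useless however large the genetic correlations are.

## 4 Analysis of the tuning parameters and the efficiency of Trans-Ridge

Write $\mathcal T(\lambda,W)=S_{KK}-2W^T\mathcal V+W^T\mathcal AW$, and let $\mathcal T^*$ be its infimum over all penalties and weights. Let $J^\circ=\operatorname{diag}(j_k^\circ)$, where $j_k^\circ$ solves
$$\psi_k(j):=\sigma_k^2j+\int\frac{tj}{S_{kk}^{-1}+tj}\,dH(t)=\frac1{\gamma_k}.$$
This is system (3) for study $k$ alone.

**Corollary 2 (Disjoint Samples).** Suppose that the samples are disjoint, and let $a=\max_k\alpha_k^2$.

1. For every $\Sigma$, if $\rho_{kK}\ne0$ for some $k<K$, then $\mathcal R^*<\mathcal T^*$.
2. If $\Sigma=I_p$, the penalties $\lambda_k=\gamma_k/\alpha_k^2$ are optimal for every correlation matrix, and $\mathcal T^*=\{(S^{-1}+J^\circ)^{-1}\}_{KK}$.
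3. If $\Sigma=I_p$, then $\mathcal R^*/\mathcal T^*\ge1-h^2$. This constant is the best one valid for all $K$, sample sizes and correlations.

Part 2 extends the tuning rule that Dobriban and Sheng (2020) proved for identical coefficients. Part 3 shows that little is lost by weighting when the samples are disjoint, the predictors are uncorrelated and the heritability is low. With overlap there is no such guarantee.

**Corollary 3 (Unbounded Loss under Overlap).** Let $K=2$, $\Sigma=I_p$ and $0<u\le1/4$. Take $S=uI_2$, $\Xi_{11}=\Xi_{22}=1$ and $\Xi_{12}=1-u$, with $n_1=p/u^2$ and $n_2=n_{12}=p/u$. Then Assumption 2 holds with $a=1$, and
$$\mathcal T^*\ge u/3,\qquad\mathcal R^*\le8u^2.$$

Here the genetic correlation is zero. The joint estimator uses the residuals of the source trait to remove noise from the target trait, person by person.

## 5 Discussion

We have determined the optimal risk of transfer learning with random coefficients for any overlap pattern and any number of traits, together with the optimal weights for combining separate ridge fits. When individual-level data are available, the joint estimator should be preferred. It is stable under errors in $S$ and $\Xi$. Suppose these are replaced by independent estimates that lie within a factor $c$ of them, in both directions of the order $\preceq$. Then the risk grows by at most $c^2$, because the error covariance of a linear estimator is linear and increasing in $(S,\Xi)$.

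Several questions remain. We have not studied the estimation of $S$ and $\Xi$ for large $K$, and we report no numerical experiments. The number $a$ grows with $K$ if some combination of the recorded traits becomes almost fully heritable, and the Gaussian bound then requires $a^2\delta\to0$. Finally, different covariance matrices are covered only when they share a block structure, whereas Kovačević et al. (2026) allow general ones for a fixed number of disjoint samples.

## Supplementary material

Inequalities between families of matrices are meant member by member. We write $B_i$ for the $i$th block row of $B$, and $E_i$ for the expectation over that row alone. Put
$$R^{(i)}=(I+B^TB-B_i^TB_i)^{-1},\qquad Q_i=B_iR^{(i)}B_i^T .$$
Then $R\preceq R^{(i)}\preceq I$.

### S1 Proof of Lemma 1

The maps $\Phi$ and $\Psi$ reverse the order, and $\Phi(xD)\succeq\Phi(D)/x$ for $x\ge1$. Hence $F=\Phi\circ\Psi$ preserves the order. Its iterates from $I$ decrease and stay above $\Phi(I)\succ0$, so they converge to a fixed point. Every fixed point satisfies $0\prec G\preceq I$.

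*Step 1: a comparison principle.* Suppose that $0\prec G',G''\preceq I$, that $G'\preceq c'F(G')$, and that $F(G'')\preceq c''G''$, where $c',c''\ge1$. We claim that
$$G'\preceq\{1+(1+a)(c'c''-1)\}\,G''. \tag{6}$$
Let $x$ be the least number with $G'\preceq xG''$. We may assume $x>1$. Put $y=(1+a/x)/(1+a)\le1$. The matrix $M_i=\sum_jEB_{ij}G_j'B_{ij}^T$ lies between $0$ and $aI$, so
$$\Psi(G'')_i^{-1}\succeq I+M_i/x\succeq y(I+M_i)=y\,\Psi(G')_i^{-1}.$$
Therefore $F(G'')\succeq yF(G')$, and $G'\preceq(c'c''/y)G''$. The minimality of $x$ gives $(x+a)/(1+a)=xy\le c'c''$, which is (6). Taking $c'=c''=1$ proves uniqueness.

*Step 2: fluctuations within one row.* Sum the first condition of (2) over $u$ in an orthonormal basis. For a unit vector $v$ this gives
$$(E\|B_{ij}v\|^2)^2\le E\|B_{ij}\|^2\|B_{ij}v\|^2\le\tau E\|B_{ij}v\|^2.$$
Hence $EB_{ij}^TB_{ij}\preceq\tau I$. The matrix $EB_i^TB_i$ is block diagonal, so it is also $\preceq\tau I$. By the operator convexity of the inverse,
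$$E_iR\succeq\{(R^{(i)})^{-1}+\tau I\}^{-1}\succeq R^{(i)}/(1+\tau). \tag{7}$$

Let $r_{jk}$ denote the blocks of $R^{(i)}$. Put $\bar Q=E_iQ_i=\sum_jE_iB_{ij}r_{jj}B_{ij}^T$ and $\Delta=Q_i-\bar Q$. For a vector $w$,
$$\Delta w=\sum_j(B_{ij}r_{jj}B_{ij}^T-E_iB_{ij}r_{jj}B_{ij}^T)w+\sum_{j<k}(B_{ij}r_{jk}B_{ik}^T+B_{ik}r_{kj}B_{ij}^T)w .$$
The summands are orthogonal under $E_i$, because the blocks are independent and centered. For all $j,k$,
$$E_i\|B_{ij}r_{jk}B_{ik}^Tw\|^2\le\tau E_i\|r_{jk}B_{ik}^Tw\|^2 .$$
For $j=k$ this follows from (2). For $j\ne k$ it follows from independence and $EB_{ij}^TB_{ij}\preceq\tau I$. Since $\sum_jr_{kj}r_{jk}=\{(R^{(i)})^2\}_{kk}\preceq r_{kk}$, we conclude that $E_i\Delta^2\preceq2\tau\bar Q$.

With $Y=(I+\bar Q)^{-1}$, we have the identity
$$(I+Q_i)^{-1}=Y-Y\Delta Y+Y\Delta(I+Q_i)^{-1}\Delta Y.$$
It follows that
$$E_i(I+Q_i)^{-1}\preceq Y+2\tau Y\bar QY\preceq(1+2\tau)Y. \tag{8}$$

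*Step 3: arithmetic and harmonic means.* Let $\tilde R=(I+BB^T)^{-1}$. The Schur complement formula gives $\tilde R_{ii}=(I+Q_i)^{-1}$. Define
$$G_j^+=ER_{jj},\quad G_j^-=\{E(R_{jj})^{-1}\}^{-1},\quad D_i^+=E\tilde R_{ii},\quad D_i^-=\{E(\tilde R_{ii})^{-1}\}^{-1}.$$
All are positive definite and $\preceq I$, and $G^-\preceq G^+$ by Jensen's inequality. By (7), $(D_i^-)^{-1}=I+E\bar Q\preceq(1+\tau)\Psi(G^+)_i^{-1}$.

Next, the map $(M_j)_j\mapsto\Psi((M_j^{-1})_j)_i$ is concave on positive definite families. To see this, diagonalize the covariance of the entries of $B_{ij}$. This gives deterministic matrices $C_{jl}$ with $EB_{ij}MB_{ij}^T=\sum_lC_{jl}MC_{jl}^T$ for all $M$. Then
$$w^T\Psi((M_j^{-1})_j)_i\,w=\min_{(u_{jl})}\Big\{\Big\|w-\sum_{j,l}C_{jl}u_{jl}\Big\|^2+\sum_{j,l}u_{jl}^TM_ju_{jl}\Big\},$$
which is a minimum of affine functions of $(M_j)$.

Since $R^{(i)}\succeq R$, we have $Y\preceq\Psi((R_{jj})_j)_i$, where the deterministic map $\Psi$ is evaluated at a random argument. Jensen's inequality with $M_j=(R_{jj})^{-1}$ yields $EY\preceq\Psi(G^-)_i$. Together with (8), we have shown
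$$D^-\succeq\Psi(G^+)/(1+\tau),\qquad D^+\preceq(1+2\tau)\Psi(G^-).$$
Steps 2 and 3 used only the first condition of (2), which also holds for $B^T$. Therefore
$$G^-\succeq\Phi(D^+)/(1+\tau),\qquad G^+\preceq(1+2\tau)\Phi(D^-).$$

With $c=(1+\tau)(1+2\tau)$, these four inequalities give $G^+\preceq cF(G^+)$ and $F(G^-)\preceq cG^-$. Apply (6) to the pairs $(G^+,G)$ and $(G,G^-)$. We obtain $G^+\preceq(1+\eta)G$ and $G\preceq(1+\eta)G^-$. ∎

### S2 Proofs of Theorem 1 and Corollary 1

Put $L_i=\Xi_i^{-1/2}P_iS^{1/2}$, so that $\|L_i\|^2\le a$. Let $B$ have block rows $B_i=L_i\otimes x_i^T/\sqrt p$. Then
$$\Omega=(S^{1/2}\otimes I)R(S^{1/2}\otimes I).$$

*Step 1: Gaussian designs.* Rotate the predictors so that $\Sigma=\operatorname{diag}(t_j)$, and group the columns of $B$ by predictor. The blocks $B_{ij}=z_{ij}(t_j/p)^{1/2}L_i$ are independent and satisfy (2) with $\tau=3a\delta$.

Given a family $(G_j)$, put $\mathcal E=p^{-1}\sum_jt_jS^{1/2}G_jS^{1/2}$, and define $J$ by the first equation of (3). Then
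$$\Psi(G)_i=\Xi_i^{1/2}(\Xi_i+P_i\mathcal EP_i^T)^{-1}\Xi_i^{1/2},\qquad F(G)_j=(I+t_jS^{1/2}JS^{1/2})^{-1}.$$
So the fixed points of $F$ correspond one to one to the solutions of (3), with $G(t_j)=S^{1/2}G_jS^{1/2}$. This proves existence and uniqueness.

Changing the sign of one predictor preserves the law of $B$, so $ER_{jk}=0$ for $j\ne k$. Lemma 1 now gives (4) with the stated explicit constant.

*Step 2: a bound on the total influence of the rows.* In this step we use only that the rows $z_i$ are independent, with $Ez_iz_i^T=I$ and $E(u^Tz_i)^4\le\mu\|u\|^4$ for all $u$. These properties follow from Assumption 3 and are preserved under mixtures. By Cauchy–Schwarz, any two nonnegative quadratic forms $f_1,f_2$ in $z_i$ then satisfy
$$Ef_1f_2\le\mu\,Ef_1\,Ef_2. \tag{9}$$

Fix a vector $b\in\mathbb R^{Kp}$ and a row $i$. Write $B_i=\sum_jz_{ij}T_j$, where $T_j=L_i\otimes e_j^T\Sigma^{1/2}/\sqrt p$. Then $\|T_j\|^2\le a\delta$ and $\sum_j\|T_j\|^2\le a$. Put
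$$\xi_j=T_jR^{(i)}b,\qquad\xi=B_iR^{(i)}b=\sum_jz_{ij}\xi_j,\qquad\nu_i=E_i\|\xi\|^2=\sum_j\|\xi_j\|^2.$$
The resolvent identity and $RB_i^TB_iR\preceq R-R^2$ give
$$B_iRb=(I+Q_i)^{-1}\xi,\qquad Rb=R^{(i)}b-RB_i^T\xi,\qquad\|RB_i^T\|\le1/2. \tag{10}$$

Since $\|Q_i\|\le a\|x_i\|^2/p$, we have $\|B_iRb\|^2\ge\|\xi\|^2(1+a\|x_i\|^2/p)^{-2}$. If $\nu_i>0$, apply Jensen's inequality under the law of $z_i$ weighted by $\|\xi\|^2/\nu_i$, and then (9). This gives $E_i\|B_iRb\|^2\ge\nu_i(1+a\mu)^{-2}$. As $\sum_i\|B_iRb\|^2\le b^TRb$, we obtain
$$\sum_iE\nu_i\le(1+a\mu)^2\,E\,b^TRb. \tag{11}$$

*Step 3: general designs.* We use Lindeberg's replacement method, with a mixture interpolation as in Knowles and Yin (2017). Let $d=4$ if the third moments vanish, and $d=3$ otherwise, so that $\varepsilon=\delta^{(d-2)/2}$. Consider
$$\mathcal M=\begin{pmatrix}I&B^T\\-B&I\end{pmatrix}^{-1},\qquad\bar b=\begin{pmatrix}b\\0\end{pmatrix}.$$
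The inverted matrix is the identity plus a skew-symmetric matrix, so $\|\mathcal M\|\le1$. Also $\mathcal M\bar b=(Rb,BRb)$ and $\mathcal M^T\bar b=(Rb,-BRb)$.

Let $\mathcal M_s$ be the value of $\mathcal M$ at $z_{ij}=s$. Then $\mathcal M_s^{-1}=\mathcal M_0^{-1}+s\mathcal D$, where $\mathcal D$ is skew-symmetric and $\|\mathcal D\|=\|T_j\|$. Hence
$$\mathcal M_s=\sum_{l<d}(-s)^l\mathcal M_0(\mathcal D\mathcal M_0)^l+(-s)^d\mathcal M_0\mathcal D\mathcal M_s(\mathcal D\mathcal M_0)^{d-1}.$$
By (10), with $R$, $B_i$ and $\xi$ evaluated at $z_{ij}=0$,
$$\|\mathcal D\mathcal M_0\bar b\|^2=\|\mathcal D^T\mathcal M_0^T\bar b\|^2=\|T_jRb\|^2+\|T_j^TB_iRb\|^2\le2\|\xi_j\|^2+2\|T_j\|^2\|\xi\|^2.$$
So $b^TRb=\bar b^T\mathcal M_s\bar b$ is a polynomial of degree less than $d$ in $s$, plus a remainder bounded by
$$2|s|^d(a\delta)^{(d-2)/2}\big(\|\xi_j\|^2+\|T_j\|^2\|\xi\|^2\big).$$

Replace the entries of row $i$ by standard Gaussian variables one at a time, keeping the other rows fixed. The polynomial parts have equal means. At each stage $E_i\|\xi\|^2\le\nu_i$, and the $d$th absolute moments are at most $\mu$. Summing over $j$, the total change in $E_i\,b^TRb$ is at most
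$$4\mu(1+a)(a\delta)^{(d-2)/2}\nu_i.$$

Now let each row independently have its original law with probability $\pi$, and the Gaussian law otherwise. Put $f(\pi)=E\,b^TRb$. Then $f'(\pi)$ is the sum over $i$ of the expected changes just bounded. By (11), $|f'(\pi)|\le C\varepsilon f(\pi)$, so $e^{-C\varepsilon}f(0)\le f(1)\le e^{C\varepsilon}f(0)$. Since $b$ is arbitrary and $\delta\le\varepsilon\le1$, Step 1 gives (4) after enlarging $C$.

*Step 4: the risks.* We have $r(\hat\beta_K^{\rm J}\mid X)=\operatorname{tr}(\Theta R)$, where
$$\Theta=S^{1/2}e_Ke_K^TS^{1/2}\otimes\omega(\Sigma)/p\succeq0,\qquad\operatorname{tr}\Theta=S_{KK}.$$
Parts 1 and 2 follow from (4) and Proposition 1.

For part 3, note that $0\le\operatorname{tr}\Theta(R^{(i)}-R)\le\|B_iR^{(i)}\Theta^{1/2}\|_F^2$. The right side is a nonnegative quadratic form in $z_i$. Its conditional mean $\bar\nu_i$ is the sum of $\nu_i$ over the columns $b$ of $\Theta^{1/2}$, and $\bar\nu_i\le a\delta S_{KK}$. The Efron–Stein inequality, (9) and (11) give
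$$\operatorname{Var}\{\operatorname{tr}(\Theta R)\}\le\mu\sum_iE\bar\nu_i^2\le\mu a\delta S_{KK}(1+a\mu)^2E\operatorname{tr}(\Theta R).$$
Together with part 1, this completes the proof of Theorem 1.

For Corollary 1, take $B_{ij}=\Xi_i^{-1/2}P_iS_j^{1/2}\otimes x_{ij}^T/\sqrt p$. Then $\|B_{ij}\|^2\le ab/p$ and $\sum_jEB_{ij}B_{ij}^T\preceq aI$, so Lemma 1 applies. The computation of Step 1, with $\Gamma_j=(S_j^{1/2}\otimes I)G_j(S_j^{1/2}\otimes I)$, turns its fixed-point equation into the stated one. ∎

### S3 Proof of Theorem 2

The symbol $O(\cdot)$ refers to the operator norm, with constants depending only on $C_0$. We write $\circ$ for the entrywise product, $\gamma=(\gamma_{kl})$ and $q=\operatorname{diag}(q_k(t))$. We use two theorems of Schur. If $M\succeq0$, then $M\circ M'\succeq0$ for all $M'\succeq0$, and $\|M\circ M'\|\le\max_kM_{kk}\|M'\|$ for all $M'$.

The matrices $\gamma$, $\mathcal B$ and $\mathcal Q$ are Gram matrices. By (5), $\lambda_k\le\kappa_k\le\lambda_k+\gamma_k$, and
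$$\gamma_k\mathcal Q_{kk}\le1-\lambda_k/\kappa_k\le\gamma_k/(\lambda_k+\gamma_k)<1. \tag{12}$$
Expanding the denominator of $N$ in a geometric series therefore gives
$$N\succeq\gamma\circ\Xi\succeq\lambda_{\min}(\Xi)\operatorname{diag}(\gamma_k). \tag{13}$$

*Step 1: ridge fits as a joint estimator.* Let $S_0=\operatorname{diag}(\gamma_k/\lambda_k)$. For small $|s|$, consider the model with covariance matrices $(S_0+sS,\ I+s\Xi)$, and mark its quantities with the subscript $s$. It satisfies Assumption 2 with $a=O(1)$.

At $s=0$ its joint estimator is the stacked vector $\hat\beta=(\hat\beta_k)_k$. The solution of (3) is then diagonal, and direct substitution using (5) gives
$$1+(\mathcal E_0)_{kk}=\frac{\kappa_k}{\lambda_k},\qquad(J_0)_{kk}=\frac{\lambda_k}{\gamma_k\kappa_k},\qquad G_0(t)S_0^{-1}=I-q,\qquad tG_0(t)J_0=q.$$

Let $U$ be the covariance matrix of $\sqrt p(\hat\beta-\beta)$ given $X$ under the true model. Under model $s$ this covariance is $\Omega_0+sU$. Proposition 1 gives $\Omega_0+sU\succeq\Omega_s$ for both signs of $s$. By Theorem 1, for small $s>0$,
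$$\frac{\Gamma_s-\Gamma_0}s-\frac{C\varepsilon}sI\preceq EU\preceq\frac{\Gamma_0-\Gamma_{-s}}s+\frac{C\varepsilon}sI. \tag{14}$$

*Step 2: expansion of $\Gamma_s$.* The map on $\mathcal E$ defined by (3) is increasing in $\mathcal E$, $S$ and $\Xi$. Its iterates from zero increase to the solution. Hence the solution is increasing in $(S,\Xi)$. It is also homogeneous of degree one in $(S,\Xi)$. Model $s$ lies between the multiples $1\pm C|s|$ of model $0$, so $\Delta=\mathcal E_s-\mathcal E_0=O(|s|)$.

Put $N'=\gamma\circ(s\Xi+\Delta)$ and expand the inverses in (3). The second-order remainders in the first equation add up to $O(s^2)$, because $p^{-1}\sum_iP_i^TP_i=\operatorname{diag}(1/\gamma_k)$. We obtain $J_s=J_0-J_0N'J_0+O(s^2)$. Then, uniformly in $0\le t\le\|\Sigma\|$,
$$G_s(t)=G_0(t)+s(I-q)S(I-q)+t^{-1}qN'q+O(s^2).$$
Integration against $t\,dH$ gives $\Delta=s\,\mathcal B\circ S+\mathcal Q\circ N'+O(s^2)$. Hence
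$$N'-\gamma\circ\mathcal Q\circ N'=s\,\gamma\circ(\Xi+\mathcal B\circ S)+O(s^2).$$
By (12), entrywise multiplication by $\gamma\circ\mathcal Q$ is a strict contraction, uniformly in $K$. Therefore $N'=sN+O(s^2)$.

*Step 3: conclusion.* For a $K\times K$ matrix function $M(t)$, let $[M]=\sum_jM(t_j)\otimes u_ju_j^T$, where $(t_j,u_j)$ are the eigenpairs of $\Sigma$. Choosing $s$ in (14) to be a small multiple of $\sqrt\varepsilon$ gives
$$EU=[(I-q)S(I-q)+t^{-1}qNq]+O(\sqrt\varepsilon).$$
Also,
$$pE(\hat\beta-\beta)\beta^T=-E\Omega_0(S_0^{-1}S\otimes I)=-[(I-q)S]+O(\varepsilon).$$
Consequently
$$pE\hat\beta\hat\beta^T=[q(S+N/t)q]+O(\sqrt\varepsilon),\qquad pE\hat\beta\beta^T=[qS]+O(\varepsilon).$$

Take the trace of each $p\times p$ block against $\omega(\Sigma)/p$. This operation is a convex combination of compressions, so it does not increase the operator norm. The bounds on $A$ and $v$ follow.

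By (13),
$$\mathcal A\succeq\lambda_{\min}(\Xi)\operatorname{diag}\Big(\gamma_k\int\frac{t\,\omega(t)}{(t+\kappa_k)^2}\,dH\Big)\succeq I/C,$$
since $\int t\,\omega\,dH\ge1$. Also $\|\mathcal V\|\le\|S\|$. The claims about the weights and risks follow by perturbing $\mathcal A^{-1}$. ∎

### S4 Proofs of Corollaries 2 and 3

By definition,
$$\mathcal T(\lambda,W)=\int\omega(t)\big\{(e_K-qW)^TS(e_K-qW)+t^{-1}W^TqNqW\big\}\,dH(t).$$
For $t>0$, the expression in braces is the mean squared error of $(qW)^T(\theta+t^{-1/2}\zeta)$ as an estimator of $\theta_K$. Here $\theta$ and $\zeta$ are independent centered Gaussian vectors with covariance matrices $S$ and $N$. At $t=0$ it equals $S_{KK}$. Therefore
$$\min_W\mathcal T(\lambda,W)\ge\int\omega(t)\{(S^{-1}+tN^{-1})^{-1}\}_{KK}\,dH(t), \tag{15}$$
with equality when $\Sigma=I_p$.

*Corollary 2, part 2.* For disjoint samples, $N$ is diagonal. Minimizing the integrand below over $q_k$ gives
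$$\frac{N_{kk}}{\gamma_k}=\sigma_k^2+\int\{t(1-q_k)^2S_{kk}+q_k^2N_{kk}\}\,dH\ge\sigma_k^2+\int\frac t{S_{kk}^{-1}+t/N_{kk}}\,dH.$$
This says that $\psi_k(1/N_{kk})\le1/\gamma_k$. Since $\psi_k$ is strictly increasing, $N^{-1}\preceq J^\circ$.

If $\lambda_k=\gamma_k/\alpha_k^2$, then $\kappa_k=1/(S_{kk}j_k^\circ)$ solves (5). With this $\kappa_k$, the value $1/j_k^\circ$ solves the linear equation for $N_{kk}$ in the last display. So $N^{-1}=J^\circ$ at these penalties, and part 2 follows from the equality case of (15).

*Part 1.* For every $\Sigma$, we have just shown that
$$\mathcal T^*\ge\int\omega(t)\{(S^{-1}+tJ^\circ)^{-1}\}_{KK}\,dH(t).$$
The matrix $J$ in (3) is diagonal, with $1/J_{kk}=\gamma_k(\sigma_k^2+\mathcal E_{kk})$.

For $t>0$, the entry $G(t)_{kk}$ is the posterior variance of $\theta_k$ when each $\theta_l$ is observed with independent noise of variance $1/(tJ_{ll})$. It equals $(1/c_k+tJ_{kk})^{-1}$, where $0<c_k\le S_{kk}$ is the posterior variance given the observations with $l\ne k$. If some $\rho_{lK}\ne0$ with $l<K$, then $c_K<S_{KK}$.

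It follows that $\psi_k(J_{kk})\ge1/\gamma_k$, strictly for $k=K$. Hence $J\succeq J^\circ$ and $J_{KK}>j_K^\circ$. The derivative of $G(t)_{KK}$ in $J_{KK}$ is $-tG(t)_{KK}^2$, which is negative for $t>0$. Thus $\mathcal R^*<\mathcal T^*$.

*Part 3.* We have $J_{kk}\le1/(\gamma_k\sigma_k^2)$ and $j_k^\circ\ge1/\{\gamma_k\sigma_k^2(1+\alpha_k^2)\}$. So $J\preceq(1+a)J^\circ$, and part 2 gives $\mathcal T^*\le(1+a)\mathcal R^*$.

For sharpness, take all $\rho_{kl}=1$, $\sigma_k=1$, $\alpha_k^2=a$ and $\gamma_k=g$. Then
$$\mathcal T^*=(a^{-1}+Kj^\circ)^{-1},\qquad\mathcal R^*=(a^{-1}+Kj)^{-1},\qquad j=\frac1{g(1+\mathcal R^*)}.$$
As $K\to\infty$, $\mathcal R^*\to0$, and $\mathcal T^*/\mathcal R^*$ tends to $1/(gj^\circ)=1+(a^{-1}+j^\circ)^{-1}$. This tends to $1+a=1/(1-h^2)$ as $g\to\infty$.

*Corollary 3.* The smallest eigenvalue of $\Xi$ is $u$, so $S\preceq\Xi$. Here $\gamma_{11}=\gamma_{12}=u^2$ and $\gamma_{22}=u$. By (13) and $u\le1/4$, we have $N\succeq\frac12\operatorname{diag}(u^2,u)$ for all penalties. Then (15) gives $\mathcal T^*\ge u/3$.

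On the other hand, $\mathcal E\preceq S\preceq\Xi$. By (3), for every $w\in\mathbb R^2$,
$$w^TJw\ge\frac{w^T\Xi^{-1}w}{2u}+\frac{u^{-2}-u^{-1}}2\,w_1^2\ge\frac{(w_1-w_2)^2+w_1^2}{4u^2}\ge\frac{w_2^2}{8u^2}.$$
Hence $\mathcal R^*=\{(S^{-1}+J)^{-1}\}_{22}\le8u^2$. ∎

## References

Alt, J., Erdős, L., Krüger, T. and Nemish, Y. (2019). Location of the spectrum of Kronecker random matrices. *Ann. Inst. H. Poincaré Probab. Statist.* 55.

Anderson, W. N. and Duffin, R. J. (1969). Series and parallel addition of matrices. *J. Math. Anal. Appl.* 26.

Bai, Z. D. and Silverstein, J. W. (2004). CLT for linear spectral statistics of large-dimensional sample covariance matrices. *Ann. Probab.* 32.

Bandeira, A. S., Boedihardjo, M. T. and van Handel, R. (2023). Matrix concentration inequalities and free probability. *Invent. Math.* 234.

Dobriban, E. and Sheng, Y. (2020). WONDER: weighted one-shot distributed ridge regression in high dimensions. *J. Mach. Learn. Res.* 21.

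Dobriban, E. and Wager, S. (2018). High-dimensional asymptotics of prediction: ridge regression and classification. *Ann. Statist.* 46.

Helton, J. W., Rashidi Far, R. and Speicher, R. (2007). Operator-valued semicircular elements: solving a quadratic matrix equation with positivity constraints. *Int. Math. Res. Not.*

Henderson, C. R. and Quaas, R. L. (1976). Multiple trait evaluation using relatives' records. *J. Anim. Sci.* 43.

Ilbert, R. et al. (2024). Analysing multi-task regression via random matrix theory with application to time series forecasting. *NeurIPS*.

Knowles, A. and Yin, J. (2017). Anisotropic local laws for random matrices. *Probab. Theory Related Fields* 169.

Kovačević, F., Cyffers, E., Sarao Mannelli, S. and Mondelli, M. (2026). High-dimensional asymptotics and dataset selection for private transfer learning. arXiv:2610.02578.

Lecoiu, R., Mukherjee, D. and Sur, P. (2026). Self-distillation is optimal among spectral shrinkage estimators. arXiv:2605.17778.

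Patil, P., Du, J.-H. and Kuchibhotla, A. K. (2023). Bagging in overparameterized learning: risk characterization and risk monotonization. *J. Mach. Learn. Res.* 24.

Turley, P. et al. (2018). Multi-trait analysis of genome-wide association summary statistics using MTAG. *Nat. Genet.* 50.

Zhang, H. and Li, H. (2023). Transfer learning with random coefficient ridge regression. arXiv:2306.15915.
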